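# Single-Peakedness of Random Profiles on an Arbitrary Graph: Minimum Size and Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every preference profile is single-peaked on some graph, and a sparse such graph is read as evidence of structure. We ask how sparse the best graph is when there is no structure at all. Let $n$ voters rank $m$ candidates independently and uniformly at random, with $m\to\infty$, $n/\ln m\to\infty$ and $n/m^2\to0$. We prove that, with high probability, the minimum number of edges of a graph on which the profile is single-peaked is
$$(1+o(1))\,\pi m\sqrt{\frac{n}{6\ln(m^2/n)}}.$$
Under the same assumptions, we determine the asymptotic value of the linear relaxation of Escoffier, Spanjaard and Tydrichová. Its integrality gap converges in probability to $\pi/\sqrt3\approx1.81$, whatever the growth rate of $n$ in this range. It also follows that the edges forced by the voters' top two choices form a vanishing fraction of an optimal graph.

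## 1 INTRODUCTION

A ranking of candidates is *single-peaked on a graph* if each of its initial segments induces a connected subgraph. Paths give the domain of Black [5], and trees that of Demange [7]. Escoffier, Spanjaard and Tydrichová [10] proposed to allow all graphs and to look for one with as few edges as possible. They formulated this NP-hard problem as an Integer Linear Program (ILP), and proved that its continuous relaxation is exact for profiles that are single-peaked on a tree.

An optimal graph is fitted to the data, so it may be sparse even if the data are noise. To interpret its size, one needs to know what noise produces. This was explored in [10] by simulations with 20 candidates, and by counting the *necessary* edges, which join the first two candidates of some voter. For uniformly random votes, that count gives a density of the form $1-e^{-\lambda n}$, which was offered as a lower estimate and a possible approximation of the optimum. The relaxation, for its part, returned an integer solution on all 25 real instances tested in [10].

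We ask what the ILP and its relaxation return on a large profile drawn from the impartial culture, and how far apart the two values are.

**Our contribution.** Assume that $m\to\infty$, $n/\ln m\to\infty$ and $n/m^2\to0$. This is the whole range in which the optimal average degree tends to infinity while the optimal density tends to zero. We prove that, with high probability, the optimal values of the ILP and of its relaxation are respectively
$$(1+o(1))\,\pi m\sqrt{\frac{n}{6\ln(m^2/n)}}\qquad\text{and}\qquad(1+o(1))\,m\sqrt{\frac{n}{2\ln(m^2/n)}}.$$
Up to the logarithm, the density thus grows as $\sqrt n/m$, whereas necessary edges account only for a density of order $n/m^2$. The ratio of the two values tends to $\pi/\sqrt3$. The relaxation therefore has the right order of magnitude on typical profiles, but it is not asymptotically exact anywhere in this range.

**Related work.** To our knowledge, neither constant was known, nor was the order of magnitude of the optimum under impartial culture. The closest contributions are the following.

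- Huang, Janardhanan and Reyzin [13] studied the same covering problem for rankings of subsets. Together with results of Angluin, Aspnes and Reyzin [3], their work gives logarithmic upper and lower bounds on its worst-case approximability. Rong, Li and Yang [16] proved NP-hardness for several other kinds of graph traversal.

- Lackner and Lackner [14] estimated the probability that a random profile is single-peaked on some axis. Fang et al. [11] and Agrawal, Erturk and Louis [1] counted the rankings that are single-peaked on a *given* graph. Here the graph is chosen among all graphs after the votes are known.

- Navigable graphs are a directed analogue, with one ranking per point of a data set, so that $n=m$ [8]. Conway et al. [6] showed that average degree $O(\sqrt m)$ always suffices. Their argument by disjoint cliques also yields $O(m\sqrt n)$ edges for every profile with $n\le m^2$. Waizer and Danieli [18] matched the bound of [6] in the worst case, and proved a lower bound of order $\sqrt{m/\ln m}$ for random points of a high-dimensional sphere. They bound the number of constraints that one edge can serve, and our lower bound for the relaxation is a weighted form of this argument.

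- Arpino, Dmitriev and Grometto [4] determined, up to constant factors, the integer and fractional optima of random hitting set instances with independent, identically distributed entries. Our greedy completion step is close in spirit to their analysis. In our instances the constraints are dependent and have all sizes from $1$ to $m-1$, and we obtain the leading constants.

- Our existence proof combines a weak second moment bound with a concentration inequality, a strategy due to Frieze [12]. Restricting the second moment to outcomes that are typical for every part of a planted solution is an idea from the multivariate covering lemma of information theory [9]; see also [15].

**Organization of the paper.** Section 2 states the main theorem, and Section 3 proves the two lower bounds. Section 4 shows that a solution satisfying most of the relevant constraints can be completed cheaply. Sections 5 and 6 construct such solutions, first fractional and then integer.

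## 2 ILP FORMULATION AND MAIN RESULT

### 2.1 Problem Definition

There are $m$ candidates and $n$ voters, and each voter strictly ranks all the candidates. We identify a graph $G$ on the candidates with its edge set, and write $\Gamma_G(v)$ for the neighbourhood of $v$.

**Definition 2.1.** A *constraint* is a pair $(v,i)$ such that voter $i$ does not rank candidate $v$ first. Its *size* is the number of candidates that $i$ prefers to $v$. An edge $\{v,w\}$ *covers* $(v,i)$ if $i$ prefers $w$ to $v$. A graph is *compatible* with the profile if its edges cover all the constraints.

A graph is compatible with the profile exactly when every ranking is single-peaked on it. The ILP of [10] is
$$\min\sum_e x_e\quad\text{s.t.}\quad\sum_{e\text{ covers }(v,i)}x_e\ge1\ \text{ for every constraint }(v,i),\qquad x_e\in\{0,1\}.$$
We denote its value by $\mathrm{OPT}$, and the value of its relaxation to $x_e\in[0,1]$ by $\mathrm{LP}$.

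**Example 1.** Let voters 1, 2 and 3 have the rankings $(1,2,3,4)$, $(3,4,2,1)$ and $(2,4,1,3)$. The necessary edges are $\{1,2\}$, $\{3,4\}$ and $\{2,4\}$. They cover all constraints except $(3,1)$, which has size 2 and is covered by either $\{1,3\}$ or $\{2,3\}$. Hence $\mathrm{OPT}=4$. △

### 2.2 Random Profiles

From now on, the rankings are independent and uniformly distributed. We generate them from independent *scores* $u_{v,i}$, uniform on $[0,1]$, each voter preferring smaller scores. We assume throughout that
$$m\to\infty,\qquad n/\ln m\to\infty,\qquad n/m^2\to0. \tag{1}$$
An event holds *with high probability* (w.h.p.) if its probability tends to 1. Set
$$L=\ln\frac m{\sqrt n},\qquad \sigma=\sqrt{\frac nL},\qquad N=\frac{nm}\sigma=m\sigma L.$$
The parameter $\sigma$ will be the scale of the degrees, and $N$ is roughly the number of constraints of size at most $m/\sigma$. Since $L\le\ln m$, assumption (1) gives
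$$L\to\infty,\qquad\sigma\to\infty,\qquad m/\sigma=\sqrt L\,e^L,\qquad\ln m=o(\sigma L). \tag{2}$$

**Theorem 2.1.** *For uniformly random profiles satisfying (1), in probability,*
$$\frac{\mathrm{OPT}}{m\sigma}\to\frac{\pi}{2\sqrt3},\qquad\frac{\mathrm{LP}}{m\sigma}\to\frac12,\qquad\text{and hence}\qquad\frac{\mathrm{OPT}}{\mathrm{LP}}\to\frac\pi{\sqrt3}.$$

Theorem 2.1 is the conjunction of Theorems 3.1, 3.2, 5.1 and 6.1. There are at most $n$ necessary edges, and $n/(m\sigma)=\sqrt L e^{-L}\to0$, so they form a vanishing fraction of an optimal graph.

The range (1) cannot be enlarged. If $n=\Omega(m^2)$, the necessary edges alone have density bounded away from zero w.h.p. If $n=O(\ln m)$, then $\mathrm{OPT}/m$ is bounded in probability. Indeed, adding voters cannot decrease $\mathrm{OPT}$, and the theorem applies to $\omega\ln m$ voters for arbitrarily slowly growing $\omega$.

The number $\pi$ enters through the identity
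$$\int_0^\infty-\ln(1-e^{-t})\,dt=\frac{\pi^2}6. \tag{3}$$
Informally, a random graph of average degree $d$ is compatible with one voter with probability about $\prod_j(1-e^{-jd/m})\approx\exp(-\pi^2m/(6d))$. There are about $\exp(mdL/2)$ such graphs, and this number balances $n$ voters when $d=\pi\sigma/\sqrt3$. This calculation proves neither bound. For instance, a star is compatible with a random voter with the far larger probability $2/m$.

In the proofs, constants may depend on parameters that have been declared fixed. Error terms are uniform over candidates, voters, sets and graphs. We will use the following estimate several times.

**Proposition 2.1.** *Fix $A>0$, and consider $n$ independent voters with any common distribution. To each set of at most $A\sigma$ candidates, attach at most $m$ properties that a voter may have. Then w.h.p., for all these properties at once, the fraction of voters having the property is within $\sigma^{-1/4}$ of its probability.*

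*Proof.* There are at most $m(em/(A\sigma))^{A\sigma}=\exp(O(\sigma L))$ properties, by (2). By Hoeffding's inequality, each one violates the conclusion with probability at most $2\exp(-2\sigma^{3/2}L)$. ∎

## 3 LOWER BOUNDS

### 3.1 The Integer Program

To avoid the difficulty caused by graphs such as stars, we use an average over the actual voters in place of the probability that a graph is compatible with one voter. This average can be controlled for all graphs at once.

**Theorem 3.1.** *Assume (1) and fix $0<\delta<\pi/\sqrt3$. Then w.h.p. $\mathrm{OPT}>\delta m\sigma/2$.*

*Proof.* Fix $T,\varepsilon>0$, to be chosen later, and let $j$ range over $1,\dots,\lfloor Tm/\sigma\rfloor$. Let $\mathcal F$ be the family of graphs with at most $K=\delta m\sigma/2$ edges. By (2),
$$\ln|\mathcal F|\le K\ln\frac{e\binom m2}{K}=\Big(\frac\delta2+o(1)\Big)N.$$
For $G\in\mathcal F$, let $q_{ij}(G)$ be the fraction of the $m-j$ candidates outside the top $j$ of voter $i$ that have a neighbour in this top $j$.

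**Property 1.** *W.h.p., every compatible $G\in\mathcal F$ satisfies $\sum_{i,j}\ln(1/q_{ij}(G))\le(\delta/2+o(1))N$.*

*Proof of Property 1.* Reveal the rankings one position at a time. To the pair $(i,j)$ attach the factor $1/q_{ij}(G)$ if the $(j+1)$-th candidate of voter $i$ has a neighbour ranked earlier, and the factor $0$ otherwise. Each factor has conditional expectation at most 1, so their product $X_G$ has expectation at most 1. By Markov's inequality, w.h.p. $X_G\le m|\mathcal F|$ for all $G\in\mathcal F$. If $G$ is compatible, then $X_G=\prod_{i,j}1/q_{ij}(G)$.

**Property 2.** *W.h.p., $\frac1n\sum_iq_{ij}(G)\le1-e^{-\delta\sigma j/m}+2\varepsilon$ for all $G\in\mathcal F$ and all $j$.*

*Proof of Property 2.* A set $D$ of at most $\delta\sigma/\varepsilon$ candidates avoids the top $j$ of a random voter with probability
$$\prod_{l=0}^{|D|-1}\Big(1-\frac j{m-l}\Big)=e^{-|D|j/m}+o(1).$$
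By Proposition 2.1, w.h.p. the same estimate holds for the corresponding fraction of the $n$ voters, for all such $D$ and $j$. Apply it to the neighbourhoods of $G$. At most $\varepsilon m$ of them have more than $\delta\sigma/\varepsilon$ elements, so
$$\frac1n\sum_iq_{ij}(G)\le\frac1m\sum_v\big(1-e^{-|\Gamma_G(v)|j/m}\big)+\varepsilon+o(1).$$
The average degree is at most $\delta\sigma$, and the property follows by concavity.

Now suppose that both properties hold and that some $G\in\mathcal F$ is compatible. Jensen's inequality over the voters gives
$$\sum_{i,j}\ln\frac1{q_{ij}(G)}\ge-n\sum_j\ln\big(1-e^{-\delta\sigma j/m}+2\varepsilon\big)=N\Big(\int_0^T-\ln(1-e^{-\delta t}+2\varepsilon)\,dt+o(1)\Big).$$
By (3), the integral tends to $\pi^2/(6\delta)$ as $\varepsilon\to0$ and then $T\to\infty$. Since $\pi^2/(6\delta)>\delta/2$, a suitable choice of $T$ and $\varepsilon$ contradicts Property 1. ∎

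### 3.2 The Continuous Relaxation

**Theorem 3.2.** *Under (1), w.h.p. $\mathrm{LP}\ge(1/2-o(1))m\sigma$.*

*Proof.* Give each constraint of size $j\le m/\sigma$ the weight $\ln(m/(\sigma j))$, and give the other constraints weight 0. The total weight is $(1+o(1))N$. Let $W_e$ be the total weight of the constraints covered by the edge $e$.

For each voter, $e$ covers exactly one constraint, and this constraint has size $j$ with probability $j/\binom m2$. Therefore, for large $m$,
$$\mathbb E\exp(W_e)=\Big(1+\binom m2^{-1}\sum_{j\le m/\sigma}\Big(\frac m\sigma-j\Big)\Big)^n\le\exp\Big(\frac{Lm}{m-1}\Big)\le2\exp(L).$$
Since $y_+\le\exp(y)$, we get
$$\mathbb E\sum_e(W_e-2L)_+\le m^2\exp(-L)=m\sigma\sqrt L=o(N).$$
Thus this sum is $o(N)$ w.h.p. Every feasible $x$ satisfies
$$(1+o(1))N\le\sum_eW_ex_e\le2L\sum_ex_e+\sum_e(W_e-2L)_+,$$
and $N=m\sigma L$. ∎

## 4 COMPLETION OF A PARTIAL SOLUTION

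Our constructions will leave $\eta N$ constraints uncovered, for a small constant $\eta$. Spending one edge on each of them would cost too much, by a factor of order $L$. The next proposition saves this factor. It holds for all sets of constraints simultaneously, so the set may depend on the profile.

**Proposition 4.1.** *Under (1), the following holds w.h.p. For every $\eta\le1$, every set $U$ of at most $\eta N$ constraints can be covered by $(96\sqrt\eta+o(1))m\sigma$ edges.*

*Proof.* Fix a candidate $v$ and a set $D$ of $h=\lceil\sigma/L\rceil$ other candidates. Let $I$ be the set of voters who prefer $v$ to all of $D$. Its size is binomial with mean $n/(h+1)\le\sigma L^2$, so $|I|\le2\sigma L^2$ except with probability $e^{-\sigma L^2/3}$.

Let $Y_v$ be the largest $k$ such that the $k$-th smallest of the $n$ scores of $v$ is below $k/(2n)$, or $0$ if there is no such $k$. Chernoff's bound gives
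$$\Pr(Y_v=k)\le\Pr\big(\mathrm{Bin}(n,k/(2n))\ge k\big)\le(e/4)^{k/2},$$
so $\mathbb EY_v=O(1)$. Let $I'$ be obtained from $I$ by discarding the $Y_v$ voters who give $v$ the smallest scores. In any subset of $I'$, the $k$-th smallest score of $v$ is at least $k/(2n)$.

For $\ell\ge1$, put
$$\gamma(\ell)=\tfrac1{32}\min\{L,\sqrt{\ell L/\sigma}\},\qquad g(\ell)=\min\{\ell,\lceil\gamma(\ell)\rceil\}.$$

**Property 3.** *Condition on the scores of $D\cup\{v\}$, and suppose that $|I|\le2\sigma L^2$. Except with probability $e^{-\sigma L^2}$, for every $J\subseteq I'$ with $g(|J|)\ge2$, some candidate is preferred to $v$ by at least $g(|J|)$ voters of $J$.*

*Proof of Property 3.* Write $\ell=|J|$, $g=g(\ell)$ and $z=\min\{1,\ell/(\sigma L)\}$. Since $g\ge2$, we have $g\le2\gamma(\ell)=L\sqrt z/16$.

Sort $J$ by increasing score of $v$, and form $g$ consecutive blocks of $s=\lfloor\ell/g\rfloor\ge\ell/(2g)$ voters. In the $j$-th block, the scores of $v$ add up to at least
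$$\frac{js^2}{4n}\ge\frac jg\cdot\frac{\ell^2}{16gn}\ge\frac jg\,z^{3/2},$$
where we used $\ell^2/n\ge z^2L$. So a given candidate outside $D\cup\{v\}$ is preferred to $v$ by some voter of this block with probability at least $jz^{3/2}/(2g)$. This happens in all $g$ blocks with probability at least
$$\frac{g!}{g^g}\Big(\frac{z^{3/2}}2\Big)^g\ge\Big(\frac{z^{3/2}}{2e}\Big)^g\ge e^{-L/2}.$$
The last step holds because $\sqrt z\,\big(\ln(2e)+\frac32\ln(1/z)\big)\le3$ on $(0,1]$.

At least $m/2$ candidates lie outside $D\cup\{v\}$, and their scores are independent. The probability of failure for some $J$ is thus at most $2^{2\sigma L^2}\exp(-me^{-L/2}/2)$. By (2), this is less than $e^{-\sigma L^2}$ for large $m$. Property 3 is proved.

Call $v$ *exceptional* if $|I|>2\sigma L^2$ or if the conclusion of Property 3 fails. Let $U_v$ be the set of constraints of $U$ that concern $v$. If $v$ is exceptional, cover them with at most $n$ edges.

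Otherwise, join $v$ to $D$, and spend at most $Y_v$ edges on the discarded voters. The remaining constraints belong to voters of $I'$, and we cover them greedily. When $\ell$ of them are left, one edge covers at least $g(\ell)$ of them; this is trivial if $g(\ell)=1$. Since $\gamma$ is nondecreasing, the number of greedy steps is at most
$$1+\sum_{\ell=1}^{|U_v|}\frac1{\gamma(\ell)}\le1+32\Big(\frac{|U_v|}L+2\sqrt{\frac{|U_v|\sigma}L}\Big).$$

Sum over $v$. By the Cauchy–Schwarz inequality, the terms involving $U_v$ contribute at most $32(\eta+2\sqrt\eta)m\sigma\le96\sqrt\eta\,m\sigma$. The other terms contribute at most
$$\sum_v\big(h+1+Y_v+n\,\mathbf 1[v\text{ is exceptional}]\big).$$
This quantity does not depend on $U$, and its expectation is $m(\sigma/L+O(1))=o(m\sigma)$. Markov's inequality finishes the proof. ∎

**Labels.** Both constructions look only at a coarse version of the scores. Fix $0<\tau<1/2$ and an integer $R\ge2$, and put $T=R\tau$ and $r=1-e^{-\tau/\sigma}$. The *label* $\xi_{v,i}$ equals $a\in\{1,\dots,R\}$ if
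$$1-e^{-(a-1)\tau/\sigma}<u_{v,i}\le1-e^{-a\tau/\sigma},$$
and it equals $\infty$ if there is no such $a$. The labels are independent, and a smaller label means a more preferred candidate. W.h.p., each finite label is carried by $(\tau+o(1))N$ pairs $(v,i)$. Eventually we let $\tau\to0$ and $T\to\infty$.

## 5 FRACTIONAL SOLUTIONS

The idea is to spread weight evenly over those rare edges that cover unusually many small constraints.

**Theorem 5.1.** *Under (1), w.h.p. $\mathrm{LP}\le(1/2+o(1))m\sigma$.*

*Proof.* Fix $\beta>1$. Call a candidate *full* if it receives each finite label from at least $s$ voters. We can choose the integer $s=(1-o(1))\tau\sigma L$ so that a candidate is full with probability $1-o(1)$.

For a full candidate $v$, choose a uniformly random set $I_{v,a}$ of $s$ voters among those giving it label $a$. Given that $v$ is full, $(I_{v,1},\dots,I_{v,R})$ is a uniformly random family of disjoint $s$-sets of voters. These families are independent for different candidates.

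Let $\mu=s^2/n=(1+o(1))\tau^2L$. For $2\le a\le R$, put
$$h_a=\max\Big\{1,\frac1{\beta\tau(a-1)}\Big\}.$$
Set $k_{aa}=\lceil\mu\rceil$, and $k_{ab}=k_{ba}=\lceil\mu h_a\rceil$ for $b<a$. A pair $\{v,w\}$ of full candidates is *good* if $|I_{v,a}\cap I_{w,b}|=k_{ab}$ for all $a,b\le R$. Let $p$ be the probability that two full candidates form a good pair. It does not change if we condition on the sets of one of them.

**Property 4.** *We have $pm/\sigma\to\infty$.*

*Proof of Property 4.* Complete the table $(k_{ab})$ with a row and a column indexed by $\infty$, so that its margins are $s_a=s$ for $a\le R$ and $s_\infty=n-Rs$. All entries are positive for large $m$, and
$$p=\frac{(\prod_as_a!)^2}{n!\,\prod_{a,b}k_{ab}!}.$$
Put $\mu_{ab}=s_as_b/n$ and $\psi(h)=h\ln h-h+1$. Stirling's formula gives
$$\ln\frac1p=\sum_{a,b}\mu_{ab}\,\psi\Big(\frac{k_{ab}}{\mu_{ab}}\Big)+O(\ln L).$$
Here the square-root factors cancel up to constants, except for those of the $R^2$ original entries, which are of order $L$.

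In the added row and column, $|k_{ab}-\mu_{ab}|=O(L)$ and $\mu_{ab}\ge s/2$. Since $0\le\psi(h)\le(h-1)^2$, these entries contribute $O(L^2/s)=o(L)$. Hence
$$\ln\frac1p=2L\tau\sum_{j=1}^{R-1}F(j\tau)+o(L),$$
where $F(t)=(\beta t-1-\ln(\beta t))/\beta$ for $t\le1/\beta$, and $F(t)=0$ otherwise. The function $F$ is nonincreasing and has integral $1/(2\beta^2)$. So $\ln(1/p)\le L/\beta^2+o(L)$, and Property 4 follows from (2).

Give each good pair the weight $\beta^2\sigma/(pm)$. A full candidate belongs to a binomial number of good pairs, with mean $(1-o(1))pm\to\infty$. The total weight is therefore $(\beta^2/2+o(1))m\sigma$ w.h.p.

Condition on the labels and sets of a full candidate $v$, and take $i\in I_{v,a}$ with $a\ge2$. If $\{v,w\}$ is good, then by symmetry among the voters of $I_{v,a}$, voter $i$ lies in $\bigcup_{b<a}I_{w,b}$ with probability
$$\frac{(a-1)\lceil\mu h_a\rceil}s\ge\frac\mu{\beta\tau s}=\frac{1-o(1)}{\beta\sigma}.$$
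In that case $\{v,w\}$ covers $(v,i)$. The number of such candidates $w$ is binomial, with mean at least $(1-o(1))pm/(\beta\sigma)\to\infty$. Their total weight is thus at least 1 with probability $1-o(1)$. Moreover, only $o(N)$ pairs $(v,i)$ with a finite label lie outside the chosen sets, in expectation. So w.h.p. all but $o(N)$ constraints with labels in $\{2,\dots,R\}$ are satisfied.

Next, add the weight $2\sigma/(Tm)$ to every edge, at a total cost of at most $m\sigma/T$. This satisfies all constraints of size at least $Tm/(2\sigma)$. With probability $1-o(1)$, a given voter gives finite labels to at least $Tm/(2\sigma)$ candidates. Hence w.h.p. only $o(N)$ constraints with label $\infty$ remain unsatisfied.

Including those with label 1, at most $(\tau+o(1))N$ constraints are left. Cover them by Proposition 4.1, and truncate all weights at 1. W.h.p.,
$$\mathrm{LP}\le\big(\beta^2/2+1/T+96\sqrt\tau+o(1)\big)m\sigma.$$
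Let $\beta\to1$, $\tau\to0$ and $T\to\infty$. ∎

## 6 INTEGER SOLUTIONS

In this section $\delta=\pi/\sqrt3$ and $d=\lceil\delta\sigma\rceil$. We show that, with probability at least $e^{-o(N)}$, some $d$-regular graph covers all constraints of its vertices with labels $2,\dots,R$. A concentration inequality then shows that w.h.p. some such graph covers almost all of them.

### 6.1 A Family of Regular Graphs

Let $B=\lfloor m/(d+1)\rfloor$. By (2), $B\ge e^{L+1}$ for large $m$. Fix $d+1$ disjoint groups of $B$ candidates. Their union $V$ omits at most $d$ candidates.

Put an independent, uniformly random perfect matching between every two groups. This gives a $d$-regular graph on $V$, known as a random lift of a clique [2]. The number of common neighbours of two vertices is stochastically at most $\mathrm{Bin}(d,1/B)$. It reaches $k=\lceil d/L\rceil+10$ with probability at most
$$\Big(\frac{ed}{kB}\Big)^k\le e^{-kL/2}\le m^{-3}.$$
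Let $\mathcal G$ be the family of lifts in which any two vertices have fewer than $k$ common neighbours. It contains at least half of all lifts, and $k=o(d)$.

A random perfect matching between two groups contains $j$ given edges with probability at most $(B-j)!/B!\le(e/B)^j$. So a uniformly random $G'\in\mathcal G$ contains a given edge set $H$ with probability at most $2e^{-L|H|}$. For every $G\in\mathcal G$, it follows that
$$\mathbb E_{G'}\,e^{L|G\cap G'|}\le\sum_{H\subseteq G}e^{L|H|}\Pr(H\subseteq G')\le2^{|G|+1}=e^{o(N)}. \tag{4}$$

### 6.2 Planting a Graph

We now consider only the labels $\xi=(\xi_{v,i})$ with $v\in V$, and denote their law by $P$. The *support* $\operatorname{supp}\xi$ is the set of pairs with a finite label. Put
$$S_{i,a}=\{v\in V:\xi_{v,i}<a\},\qquad t_a=\delta\tau(a-1),\qquad c_a=1-e^{-t_a}.$$

The law $P$ can be generated in rounds $a=1,\dots,R$. In round $a$, every pair that is still unlabelled independently receives label $a$ with probability $r$. For $G\in\mathcal G$, define a law $Q_G$ by replacing this probability with $r\rho_G(v,i,a)$, where
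$$\rho_G(v,i,1)=1,\qquad\rho_G(v,i,a)=\frac{\mathbf 1[\Gamma_G(v)\cap S_{i,a}\ne\emptyset]}{c_a}\quad(a\ge2).$$
Under $Q_G$, the voters are independent and identically distributed. Every vertex with a label in $\{2,\dots,R\}$ has a neighbour with a smaller label.

**Proposition 6.1.** *For $G\in\mathcal G$, $1\le a\le R+1$ and $D\subseteq V$ with $|D|\le2d$,*
$$Q_G(D\cap S_{i,a}=\emptyset)=e^{-|D|(a-1)\tau/\sigma}+o(1).$$

*Proof.* The formula is exact for $a\le2$. Assume it for some $a\ge2$, and let $X$ count the vertices of $D$ that have no neighbour in $S_{i,a}$. A neighbourhood has $d$ elements, and the union of two neighbourhoods has $(2-o(1))d$. The induction hypothesis therefore gives
$$\mathbb EX=|D|e^{-t_a}+o(\sigma),\qquad\operatorname{Var}X=o(\sigma^2).$$
If $D$ avoids $S_{i,a}$, it also avoids $S_{i,a+1}$ with conditional probability $(1-r/c_a)^{|D|-X}$. By Chebyshev's inequality, this quantity equals $e^{-|D|\tau/\sigma}+o(1)$ with probability $1-o(1)$. The formula for $a+1$ follows. ∎

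**Definition 6.1.** Given $\gamma,C>0$, an array $\xi$ is *typical for* $G$ if $Q_G(\xi)>0$ and the following three conditions hold.

- **(T1)** For all $a\le R+1$ and $D\subseteq V$ with $|D|\le2d$, the fraction of voters with $D\cap S_{i,a}=\emptyset$ is within $\gamma$ of $e^{-|D|(a-1)\tau/\sigma}$.

- **(T2)** Every $v\in V$ receives label 1 from $(1\pm\gamma)nr$ voters. Moreover, for $2\le a\le R$ and $D\subseteq\Gamma_G(v)$, with $\alpha=|D|/d$,
$$|\{i:\xi_{v,i}=a,\ D\cap S_{i,a}=\emptyset\}|=nr\Big(\frac{e^{-\alpha t_a}-e^{-t_a}}{c_a}\pm\gamma\Big).$$

- **(T3)** $\displaystyle\sum_{(w,i)\in\operatorname{supp}\xi}|\{v\in\Gamma_G(w):\xi_{v,i}<\infty\}|^2\le CN$.

**Proposition 6.2.** *There are a sequence $\gamma=o(1)$ and a constant $C$ such that, for large $m$ and every $G\in\mathcal G$, the array $\xi$ is typical for $G$ with $Q_G$-probability at least $1/2$.*

*Proof.* Condition (T1) holds w.h.p. by Propositions 2.1 and 6.1.

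For (T2), Proposition 6.1 and the bound $Q_G(v\in S_{i,a})=o(1)$ show that a voter is counted with probability
$$\frac r{c_a}\,Q_G\big(v\notin S_{i,a},\ D\cap S_{i,a}=\emptyset,\ \Gamma_G(v)\cap S_{i,a}\ne\emptyset\big)=r\Big(\frac{e^{-\alpha t_a}-e^{-t_a}}{c_a}+o(1)\Big).$$
All counts in (T2) are binomial, and $nr=\Theta(\sigma L)$. A deviation of $\gamma nr/2$ has probability $\exp(-\Omega(\gamma^2\sigma L))$. There are at most $mR2^d=\exp(o(\sigma L))$ counts, so (T2) holds w.h.p. if $\gamma$ tends to 0 slowly enough.

Finally, all labelling probabilities are at most $r/c_2$. The support is therefore stochastically contained in a set that includes each pair independently with probability $q=Rr/c_2=O(1/\sigma)$. The sum in (T3) has expectation at most $nmq(dq+d^2q^2)=O(N)$, and Markov's inequality applies. ∎

We fix these $\gamma$ and $C$. Taking $D=\emptyset$ in (T2) shows that a typical array gives each finite label to each vertex $(1+o(1))nr$ times. In particular, its support has size $(T+o(1))N$.

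### 6.3 The Second Moment

Write $\Lambda_G(\xi)=Q_G(\xi)/P(\xi)$. The next proposition is the central step, and it is where the value of $\delta$ is used.

**Proposition 6.3.** *For all $G,G'\in\mathcal G$,*
$$\mathbb E_P\big[\Lambda_G\Lambda_{G'}\mathbf 1[\xi\text{ is typical for }G]\big]\le\exp\big(L|G\cap G'|+o(N)\big).$$

*Proof.* Let $\xi$ be typical for $G$. In a product over the support, functions of $(v,i,a)$ are evaluated at $a=\xi_{v,i}$. The index $a$ always ranges over finite labels.

We shall use the following observation twice. A sum over the triples $(v,i,a)$ with $a<\xi_{v,i}$, or with $a\le\xi_{v,i}$, omits only $O(N)$ triples. If the summands are bounded, the omission changes $r$ times the sum by $O(rN)=o(N)$. Note also that $rnm=O(N)$.

**Step 1: the likelihood ratios.** For $F\in\{G,G'\}$,
$$\Lambda_F=\prod_{\operatorname{supp}\xi}\rho_F\ \prod_{(v,i,a):\,a<\xi_{v,i}}\Big(1-\frac{r(\rho_F-1)}{1-r}\Big).$$
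By (T1), $\sum_i(\rho_F(v,i,a)-1)=o(n)$ for all $v$ and $a$. The observation shows that the second product is at most $e^{o(N)}$. Thus
$$\Lambda_G\Lambda_{G'}\le e^{o(N)}\prod_{\operatorname{supp}\xi}\rho_G\rho_{G'}. \tag{5}$$

**Step 2: separating the common edges.** Fix $\varepsilon>0$. Let $D_v=\Gamma_G(v)\cap\Gamma_{G'}(v)$ and $\alpha_v=|D_v|/d$. For given $v$ and $a\ge2$, abbreviate
$$\alpha=\alpha_v,\qquad t=t_a,\qquad c=c_a,\qquad c'=1-e^{-(1-\alpha)t}.$$
Define
$$g(v,i,a)=\begin{cases}1/c&\text{if }D_v\cap S_{i,a}\ne\emptyset,\\(c'+\varepsilon)/c&\text{otherwise,}\end{cases}\qquad\qquad f=\frac{\rho_G\rho_{G'}}g.$$
For $a=1$, set $f=g=1$. The function $f$ is nonnegative and bounded by a constant, and $f(v,i,a)$ is known before round $a$. Since $1+r(f-1)\le e^{r(f-1)}$, conditioning on the successive rounds shows that
$$\Phi=\Big(\prod_{\operatorname{supp}\xi}f\Big)\exp\Big(-r\sum_{(v,i,a):\,a\le\xi_{v,i}}(f-1)\Big)$$
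satisfies $\mathbb E_P\Phi\le1$.

By (T1), the set $S_{i,a}$ meets $D_v$ for a fraction $1-e^{-\alpha t}+o(1)$ of the voters. By inclusion–exclusion, it avoids $D_v$ but meets both $\Gamma_G(v)$ and $\Gamma_{G'}(v)$ for a fraction
$$e^{-\alpha t}-2e^{-t}+e^{-(2-\alpha)t}+o(1)=e^{-\alpha t}c'^2+o(1).$$
For all other voters, $f=0$. Consequently
$$\frac1n\sum_if(v,i,a)\le\frac{1-e^{-\alpha t}}c+\frac{e^{-\alpha t}c'^2}{c(c'+\varepsilon)}+o(1)\le1+o(1),$$
because $e^{-\alpha t}c'=e^{-\alpha t}-e^{-t}$. The observation now gives
$$\prod_{\operatorname{supp}\xi}f\le e^{o(N)}\Phi. \tag{6}$$

**Step 3: the contribution of the common edges.** Apply (T2) with $D=\emptyset$ and with $D=D_v$. The pairs with a given vertex $v$ and a given label $a\ge2$ contribute
$$nr\Big(\ln\frac1c+\frac{e^{-\alpha t}c'}c\ln(c'+\varepsilon)+o(1)\Big) \tag{7}$$
to the logarithm of $\prod_{\operatorname{supp}\xi}g$. We have $c'\ln(c'+\varepsilon)\le c'\ln c'+\varepsilon$, with the convention $0\ln0=0$.

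Consider the function
$$\varphi(y)=-(e^y-1)\ln(1-e^{-y})=\sum_{k\ge1}\frac{1-e^{-ky}}{k(k+1)}.$$
The series shows that $\varphi$ is concave on $[0,\infty)$ and that $\varphi(0)=0$. Hence
$$\frac{e^{-\alpha t}c'}c\ln\frac1{c'}=\frac{\varphi((1-\alpha)t)}{e^t-1}\ge\frac{(1-\alpha)\varphi(t)}{e^t-1}=(1-\alpha)\ln\frac1c.$$
So (7) is at most $nr\big(\alpha_v\ln(1/c_a)+\varepsilon/c_2+o(1)\big)$.

It remains to sum over $v$ and $a$. We have $nr\le n\tau/\sigma$ and $\sum_v\alpha_v\le2|G\cap G'|/(\delta\sigma)$. By (3) and monotonicity, $\sum_{a=2}^R\ln(1/c_a)\le\pi^2/(6\delta\tau)$. Therefore
$$\ln\prod_{\operatorname{supp}\xi}g\le\frac{\pi^2}{3\delta^2}\cdot\frac n{\sigma^2}\,|G\cap G'|+\Big(\frac{T\varepsilon}{c_2}+o(1)\Big)N=L|G\cap G'|+\Big(\frac{T\varepsilon}{c_2}+o(1)\Big)N. \tag{8}$$

Combine (5), (6) and (8), and take expectations using $\mathbb E_P\Phi\le1$. Since $\varepsilon$ is arbitrary, the proposition follows. ∎

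### 6.4 From a Small Probability to a High Probability

We use Talagrand's convex distance inequality [17] in the following form. Let $P$ be a product measure on a finite product space, and let $\mathcal A$ be a nonempty subset. Define
$$d_{\mathrm T}(\xi,\mathcal A)=\sup_{\lambda\ge0,\ \|\lambda\|_2\le1}\ \min_{\xi'\in\mathcal A}\ \sum_{k:\,\xi_k\ne\xi'_k}\lambda_k.$$
Then $P(\mathcal A)\,P(d_{\mathrm T}(\xi,\mathcal A)\ge y)\le e^{-y^2/4}$ for every $y\ge0$.

**Theorem 6.1.** *Under (1), w.h.p. $\mathrm{OPT}\le\big(\pi/(2\sqrt3)+o(1)\big)m\sigma$.*

*Proof.* Let $\mathcal A$ be the set of arrays that are typical for some graph of $\mathcal G$, and let
$$Z(\xi)=\frac1{|\mathcal G|}\sum_{G\in\mathcal G}\Lambda_G(\xi)\,\mathbf 1[\xi\text{ is typical for }G].$$
Proposition 6.2 gives $\mathbb E_PZ\ge1/2$. Proposition 6.3 and (4) give $\mathbb E_PZ^2\le e^{o(N)}$. As $Z$ vanishes outside $\mathcal A$, the Cauchy–Schwarz inequality yields $P(\mathcal A)\ge e^{-o(N)}$.

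Let $\xi$ now be the labels of the actual random profile. By Talagrand's inequality, w.h.p. $d_{\mathrm T}(\xi,\mathcal A)=o(\sqrt N)$. Also, w.h.p. $|\operatorname{supp}\xi|=(T+o(1))N$. Taking for $\lambda$ the normalized indicator of $\operatorname{supp}\xi$, we obtain $\xi'\in\mathcal A$ that agrees with $\xi$ on all but $o(N)$ pairs of $\operatorname{supp}\xi$. The support of $\xi'$ also has size $(T+o(1))N$, so $\xi$ and $\xi'$ differ on only $o(N)$ pairs in total.

Choose $\xi'$, and a graph $G\in\mathcal G$ for which $\xi'$ is typical, as functions of $\xi$ alone. We count the constraints $(v,i)$ that $G$ does not cover.

**Case 1: $v\in V$ and $\xi_{v,i}=1$.** There are at most $(\tau+o(1))N$ such constraints w.h.p.

**Case 2: $v\in V$ and $2\le\xi_{v,i}\le R$.** Apart from $o(N)$ pairs, we have $\xi'_{v,i}=\xi_{v,i}$. Since $Q_G(\xi')>0$, some neighbour $w$ of $v$ then has $\xi'_{w,i}<\xi'_{v,i}$. The edge $\{v,w\}$ covers $(v,i)$ unless $\xi_{w,i}\ne\xi'_{w,i}$. Only $o(N)$ pairs $(w,i)$ of $\operatorname{supp}\xi'$ have a changed label. By (T3) for $\xi'$ and the Cauchy–Schwarz inequality, they account for at most $\sqrt{o(N)\cdot CN}=o(N)$ constraints.

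**Case 3: $v\in V$ and $\xi_{v,i}=\infty$.** The constraint is covered unless all $d$ neighbours of $v$ also have label $\infty$. By Proposition 2.1, w.h.p. $\xi$ satisfies (T1), and then there are at most $(e^{-\delta T}+o(1))nm$ such pairs. Given $\xi$, the graph $G$ is fixed, and the scores with label $\infty$ are independent and identically distributed. Each of these pairs is therefore uncovered with conditional probability at most $1/(d+1)$. As $\delta>1$, the conditional expectation of their number is at most $(e^{-T}+o(1))N$. So there are at most $e^{-T/2}N$ of them, with probability at least $1-e^{-T/2}-o(1)$.

**Case 4: $v\notin V$.** Join each of these at most $d$ candidates to $d$ other candidates chosen in advance. This adds at most $d^2=o(m\sigma)$ edges. In expectation, at most $dn/(d+1)=o(N)$ of their constraints remain uncovered.

The graph $G$ has at most $md/2$ edges. For large $T$, Proposition 4.1 applies to the uncovered constraints. With probability at least $1-e^{-T/2}-o(1)$, it gives
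$$\mathrm{OPT}\le\Big(\frac\delta2+96\sqrt{\tau+e^{-T/2}}+o(1)\Big)m\sigma.$$
Let $\tau\to0$ and $T\to\infty$. ∎

## 7 CONCLUSION

For uniformly random profiles with $\ln m\ll n\ll m^2$, we have determined the asymptotic size of a sparsest compatible graph and the asymptotic value of the linear relaxation. The first value is a baseline against which the sparsity of a fitted graph can be judged. The second shows that the exactness of the relaxation, proved in [10] for trees and observed there on real data, fails by a factor tending to $\pi/\sqrt3$ on unstructured profiles. These are limit statements. The error terms are not quantified, and we make no claim about elections as small as those simulated in [10].

Three questions remain. First, the proof of Theorem 6.1 is not algorithmic, and we do not know whether its constant can be reached in polynomial time. Second, Theorem 3.1 shows that w.h.p. every compatible graph has maximum degree at least $(\pi/\sqrt3-o(1))\sigma$, but our completion step does not control individual degrees well enough to match this bound. Third, it would be interesting to find the corresponding constants for the Mallows model, in which the candidates are no longer interchangeable.

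## References

[1] P. Agrawal, A. H. Erturk and A. A. Louis. Successive vertex orderings of graphs. arXiv:2604.07408, 2026.

[2] A. Amit and N. Linial. Random graph coverings I: General theory and graph connectivity. *Combinatorica*, 22(1):1–18, 2002.

[3] D. Angluin, J. Aspnes and L. Reyzin. Network construction with subgraph connectivity constraints. *Journal of Combinatorial Optimization*, 29(2):418–432, 2015.

[4] G. Arpino, D. Dmitriev and N. Grometto. Greedy heuristics and linear relaxations for the random hitting set problem. arXiv:2305.05565, 2023.

[5] D. Black. On the rationale of group decision-making. *Journal of Political Economy*, 56(1):23–34, 1948.

[6] A. Conway, L. Dhulipala, M. Farach-Colton, R. Johnson, B. Landrum, C. Musco, Y. Shechter, T. Suel and R. Wen. Efficiently constructing sparse navigable graphs. arXiv:2507.13296, 2025.

[7] G. Demange. Single-peaked orders on a tree. *Mathematical Social Sciences*, 3(4):389–396, 1982.

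[8] H. Diwan, J. Gou, C. Musco, C. Musco and T. Suel. Navigable graphs for high-dimensional nearest neighbor search: Constructions and limits. arXiv:2405.18680, 2024.

[9] A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.

[10] B. Escoffier, O. Spanjaard and M. Tydrichová. Recognizing single-peaked preferences on an arbitrary graph: Complexity and algorithms. arXiv:2004.13602, 2020.

[11] L. Fang, H. Huang, J. Pach, G. Tardos and J. Zuo. Successive vertex orderings of fully regular graphs. arXiv:2206.13592, 2022.

[12] A. M. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81(2):171–175, 1990.

[13] Y. Huang, M. V. Janardhanan and L. Reyzin. Network construction with ordered constraints. arXiv:1702.07292, 2017.

[14] M.-L. Lackner and M. Lackner. On the likelihood of single-peaked preferences. arXiv:1505.05852, 2015.

[15] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

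[16] G. Rong, X. Li and Y. Yang. When graph traversal meets structured preferences: Unified framework and complexity results. arXiv:2605.04701, 2026.

[17] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

[18] T. Waizer and Y. Danieli. The price of almost navigability. arXiv:2609.02498, 2026.
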